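\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\bf Uniqueness and non-uniqueness for a dynamic viscoelastic Signorini problem with Coulomb friction and wear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
This paper deals with a Kelvin--Voigt body which may hit, stick to, slide on and leave a rigid foundation, and which wears according to a simplified Archard law. Neither the Signorini condition nor the Coulomb law is regularized. A fully discrete scheme yields a weak solution without any smallness condition. For a flat contact zone and an isotropic material, we show that uniqueness is decided by the dimension. In two dimensions the solution is unique for every friction coefficient, and the pressure and the wear are Lipschitz functions of the data. In three dimensions, for every positive friction coefficient, there is a $C^\infty$ volume force under which a body at rest has two different motions.
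\end{minipage}
\end{center}

\section{Introduction}

A body which rubs against a rigid foundation loses material, and this loss changes the gap between them. The standard description of the process couples the Signorini condition, the Coulomb law and the Archard law; see Str\"omberg et al. \cite{SJK}.

Mathematical studies usually relax the contact law or the friction law. Kuttler and Shillor \cite{KS02} and Kalita et al. \cite{KSS} treated dynamic wear problems with normal compliance, which permits penetration. Sofonea et al. \cite{SPS} considered a quasistatic problem with a unilateral constraint, in which friction and wear are driven by a compliance term and the direction of sliding is prescribed. Without wear, dynamic existence theorems are available for nonlocal friction \cite{KS04}, and for small local friction when the contact condition is written in velocities \cite{EJK}. Ballard and Iurlano \cite{BI} allowed large local friction in the plane time-incremental elastic problem.

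Another line of work keeps the foundation rigid but assumes that contact is never lost \cite{CHS,Bar}. The wear can then be eliminated, and the normal condition becomes $-\sigma_\nu=\beta|\dot u_\nu|$. For this model with inertia and Coulomb friction, Chen, Huang and Xiao \cite{CHX} gave an existence and uniqueness theorem under a smallness condition on $\beta$ and the friction coefficient, and studied a fully discrete scheme. However, worn material does not grow back, so their boundary condition describes wear only while $\dot u_\nu\ge0$. A vibrating body leaves the foundation and hits it again. To our knowledge, uniqueness has been neither proved nor disproved for the model which allows both separation and stick.

In this paper we keep the friction and wear laws of \cite{CHX} and restore the Signorini condition. A solution always exists (Theorem \ref{t:ex}). Our main results concern a flat contact zone near which the material is homogeneous and isotropic.
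\begin{itemize}
\item In two dimensions the solution is unique and Lipschitz stable, for all finite energy data and all friction coefficients (Theorem \ref{t:2d}).
\item In three dimensions uniqueness fails for smooth data, however small the positive friction coefficient is (Theorem \ref{t:3d}).
\end{itemize}

The energy method of \cite{CHX} does not decide this question. If two motions hit the foundation at times $\delta$ apart, their pressures differ by a quantity of order one during a time $\delta$. Thus the pressure is a Lipschitz function of the velocity only in $L^1$ with respect to time, whereas the multivalued Coulomb law is controlled by monotonicity in $L^2$. In the plane we overcome this by showing that the tangential boundary response of the viscous Lam\'e system obeys a maximum principle. In three dimensions the friction force can rotate, and we use this rotation to amplify an impulse by an arbitrarily large factor.

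Several tools are borrowed. Lemma \ref{l:play} is the classical $W^{1,1}$ estimate for the play operator \cite{BS}, and hysteresis operators were used as contact conditions by Krej\v{c}\'i and Petrov \cite{KP}. The passage from a positive jump kernel to a domination principle comes from potential theory \cite{BF}. The half-space formulas and the contour in Lemma \ref{l:dom} are parabolic versions of those for Lamb's problem \cite{Ach}; the static half-plane operator is central in \cite{BI}. For a particle, non-uniqueness caused by events accumulating at the initial time appears in \cite{Sch,BB}.

Section 2 states the problem, and Section 3 proves existence through a fully discrete scheme. Section 4 studies the linear problem near the contact zone. Sections 5 and 6 treat two and three dimensions, respectively.

\section{Preliminaries}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with outer normal $\nu$. Its boundary consists of disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$ with meas$(\Gamma_1)>0$. Put $\Sigma=\Gamma_3\times(0,T)$. The subscripts $\nu$ and $\tau$ denote normal and tangential components. For a tangent vector $a\neq0$ let $\Sgn a=\{a/|a|\}$, and let $\Sgn0$ be the closed unit ball of the tangent space. We write $g$ for the initial gap, $v^*$ for the velocity of the foundation, $\mu$ for the friction coefficient and $1/\beta$ for the wear rate per unit pressure.

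\begin{problem}\label{p:cl}
Find a displacement $u$, a stress $\sigma$ and a wear function $w$ such that
\[
\begin{cases}
\sigma=\mathbb A\varepsilon(\dot u)+\mathbb G\varepsilon(u),\quad \rho\ddot u=\Div\sigma+f_0&\text{in }\Omega\times(0,T),\\
u=0\ \text{ on }\Gamma_1\times(0,T),\qquad \sigma\nu=f_2&\text{on }\Gamma_2\times(0,T),\\
u_\nu\le g+w,\quad\sigma_\nu\le0,\quad\sigma_\nu(g+w-u_\nu)=0&\text{on }\Sigma,\\
-\sigma_\tau\in\mu|\sigma_\nu|\Sgn(\dot u_\tau-v^*),\quad\beta\dot w=-\sigma_\nu&\text{on }\Sigma,\\
u(0)=u_0,\quad\dot u(0)=v_0,\quad w(0)=0.
\end{cases}
\]
\end{problem}

Let $V=\{v\in H^1(\Omega)^d:v=0\text{ on }\Gamma_1\}$, and let $H=L^2(\Omega)^d$ carry the inner product $\int_\Omega\rho\,u\cdot v$. We use the triple $V\subset H\subset V^*$ and set
\[
\langle Au,\phi\rangle=\int_\Omega\mathbb A\varepsilon(u):\varepsilon(\phi),\quad
\langle Gu,\phi\rangle=\int_\Omega\mathbb G\varepsilon(u):\varepsilon(\phi),\quad
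\langle f,\phi\rangle=\int_\Omega f_0\cdot\phi+\int_{\Gamma_2}f_2\cdot\phi .
\]
With $p=-\sigma_\nu$ and $q=-\sigma_\tau$, the Green formula gives the weak form of Problem \ref{p:cl}.

\begin{problem}\label{p:w}
Find $u\in H^1(0,T;V)$ with $\ddot u\in L^2(0,T;V^*)$, $p\in L^2(\Sigma)$ and $q\in L^2(\Sigma)^d$ such that $u(0)=u_0$, $\dot u(0)=v_0$ and, with $w=\beta^{-1}\int_0^tp$,
\begin{gather}
\langle\ddot u+A\dot u+Gu,\phi\rangle+\int_{\Gamma_3}(p\phi_\nu+q\cdot\phi)=\langle f,\phi\rangle\quad\forall\phi\in V,\ \text{a.e. }t,\label{eq}\\
z:=g+w-u_\nu\ge0,\quad p\ge0,\quad pz=0,\quad q\in\mu p\Sgn(\dot u_\tau-v^*)\quad\text{a.e. on }\Sigma.\label{law}
\end{gather}
\end{problem}

We use the following assumptions.
\begin{itemize}
\item[\textbf H(1)] $\mathbb A$ and $\mathbb G$ are bounded, measurable, symmetric and uniformly positive definite tensors, and $\rho\in L^\infty(\Omega)$ satisfies $\rho\ge\rho^*>0$.
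\item[\textbf H(2)] $\mu,\beta\in L^\infty(\Gamma_3)$, $\mu\ge0$, $\beta\ge\beta^*>0$, and $v^*\in L^2(\Sigma)^d$ is tangential.
\item[\textbf H(3)] $f\in L^2(0,T;V^*)$, $u_0\in V$, $v_0\in H$, $g\in L^2(\Gamma_3)$ and $u_{0\nu}\le g$.
\item[\textbf H(4)] In Cartesian coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, there is an open set $O\supset\overline{\Gamma_3}$ with $O\cap\Gamma_1=\emptyset$ and $O\cap\Omega=O\cap\{y>0\}$. In $O\cap\Omega$, the coefficients $\rho,\mathbb A,\mathbb G$ are constant, $\mathbb G$ is isotropic, and $\mathbb A\varepsilon=2\eta\varepsilon+\zeta(\operatorname{tr}\varepsilon)\mathrm{Id}$ with $\eta>0$, $\zeta\ge0$.
\end{itemize}
The letter $C$ denotes constants which may vary between occurrences.

\begin{remark}
If $z\equiv0$, then $p=\beta|\dot u_\nu|$ and $u$ satisfies the hyperbolic quasi-variational inequality of \cite{CHX}.
\end{remark}

\begin{lemma}\label{l:play}
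Every solution satisfies $p=\beta\dot u_\nu\mathbf 1_{\{z=0\}}$. Two solutions, whose data in \textbf H(3) may differ, satisfy
\begin{equation}\label{play}
\partial_t|z_1-z_2|+\beta^{-1}|p_1-p_2|\le|\dot u_{1\nu}-\dot u_{2\nu}|\quad\text{a.e. on }\Sigma .
\end{equation}
\end{lemma}
\begin{proof}
We have $\dot z=p/\beta-\dot u_\nu$, and the derivative of an absolutely continuous function vanishes a.e. on its zero set. This gives the first claim, and also \eqref{play} on $\{z_1=z_2\}$. Where $z_1>z_2$ we have $p_1=0$, so that $\partial_t(z_1-z_2)=-\beta^{-1}|p_1-p_2|-(\dot u_{1\nu}-\dot u_{2\nu})$. The remaining case is symmetric.
\end{proof}

\section{Fully discrete approximation and existence}

Let $V^h\subset V$ be finite dimensional spaces with $\operatorname{dist}_V(\phi,V^h)\to0$ as $h\to0$ for every $\phi\in V$. Divide $[0,T]$ into steps of length $\delta$. Let $f^n$ and $v^{*n}$ be the averages of $f$ and $v^*$ over the $n$-th step.

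\begin{problem}\label{p:d}
Starting from $u^0=u_0$, $v^0=v_0$, $w^0=0$, find $v^n\in V^h$ and $q^n\in L^2(\Gamma_3)^d$ such that
\begin{gather*}
u^n=u^{n-1}+\delta v^n,\quad w^n=\max\{w^{n-1},u^n_\nu-g\},\quad p^n=\beta\frac{w^n-w^{n-1}}\delta,\quad q^n\in\mu p^n\Sgn(v^n_\tau-v^{*n}),\\
\Big\langle\frac{v^n-v^{n-1}}\delta+Av^n+Gu^n,\phi\Big\rangle+\int_{\Gamma_3}(p^n\phi_\nu+q^n\cdot\phi)=\langle f^n,\phi\rangle\quad\forall\phi\in V^h .
\end{gather*}
\end{problem}

A tilde denotes piecewise constant interpolation in time.

\begin{theorem}\label{t:ex}
Assume \textbf H(1)--\textbf H(3). Then Problem \ref{p:d} is solvable. Every sequence of discrete solutions with $h,\delta\to0$ has a subsequence converging to a solution of Problem \ref{p:w}, in the sense that $\tilde v\rightharpoonup\dot u$ in $L^2(0,T;V)$, $(\tilde p,\tilde q)\rightharpoonup(p,q)$ in $L^2(\Sigma)$ and $(\tilde v,\tilde w)\to(\dot u,w)$ in $L^2(\Sigma)$.
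\end{theorem}
\begin{proof}
Since $w^{n-1}\ge u^{n-1}_\nu-g$, we have
\begin{equation}\label{sign}
0\le p^n\le\beta(v^n_\nu)^+,\qquad p^nv^n_\nu+q^n\cdot v^n\ge-C|v^n||v^{*n}| .
\end{equation}
This remains true if $\Sgn a$ is replaced by $a/(|a|^2+\epsilon)^{1/2}$. The $n$-th step is then a continuous coercive equation in $V^h$, which is solvable by Brouwer's theorem. As $\epsilon\to0$, a subsequence of $(v^n,p^n)$ converges strongly and $q^n$ converges weakly. The limit solves the step, because $q\in\mu p\Sgn a$ is equivalent, for tangential $q$, to
\begin{equation}\label{fr}
|q|\le\mu p,\qquad\int q\cdot a=\int\mu p|a| .
\end{equation}

Taking $\phi=v^n$ and using \eqref{sign} and Korn's inequality, we get
\[
\max_n\big(\|v^n\|_H^2+\|u^n\|_V^2\big)+\sum_n\|v^n-v^{n-1}\|_H^2+\delta\sum_n\|v^n\|_V^2\le C .
\]
Hence $\tilde v,\tilde p,\tilde q$ have weak limits $v,p,q$ along a subsequence. The piecewise affine interpolant $\check v$ satisfies $\check v-\tilde v\to0$ in $L^2(0,T;H)$. For $\phi\in V^h$, the derivative of $(\check v,\phi)_H$ is bounded in $L^2(0,T)$ by $C\|\phi\|_V$. By the Arzel\`a--Ascoli theorem we may assume that $\check v(t)\rightharpoonup v(t)$ in $H$ for all $t$. Thus $\tilde v\to v$ in $L^2(0,T;V^*)$. Ehrling's inequality $\|\phi\|_{L^2(\Gamma_3)}\le\epsilon\|\phi\|_V+C_\epsilon\|\phi\|_{V^*}$ now gives $\tilde v\to v$ in $L^2(\Sigma)$.

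Put $u=u_0+\int_0^tv$. Then $\sup_t|\tilde u-u|\to0$ in $L^2(\Gamma_3)$. Therefore $\tilde w(t)=\sup_{t'\le t}(\tilde u_\nu(t')-g)^+$ converges strongly in $L^2(\Sigma)$, and its limit is $\beta^{-1}\int_0^tp$. We can now pass to the limit in the linear equation, in \eqref{fr}, and in the relations $g+\tilde w-\tilde u_\nu\ge0$ and $\int_\Sigma\tilde p(g+\tilde w-\tilde u_\nu)=0$.
\end{proof}

\begin{lemma}\label{l:aux}
Assume \textbf H(1)--\textbf H(3).

(a) If $0\le p\in L^2(\Sigma)$ is prescribed, then \eqref{eq}, together with the initial conditions and the friction law in \eqref{law}, has a solution $(u,q)$.

(b) Let $g_j\to g$ in $L^2(\Gamma_3)$, the other data being fixed. Any sequence of corresponding solutions of Problem \ref{p:w} has a subsequence converging weakly to a solution for $g$, with $z_j\to z$ in $C([0,T];L^2(\Gamma_3))$.
\end{lemma}
\begin{proof}
For (a), repeat the preceding proof with $p^n$ equal to the time average of $p$. The boundary term is now bounded below by $-Cp^n|v^n|$, which is sufficient. For (b), Lemma \ref{l:play} gives the analogue of \eqref{sign}. The same estimates follow, and so does the strong convergence of a subsequence of $\dot u_j$ in $L^2(\Sigma)$. Then $z_j$ converges by \eqref{play}, and we pass to the limit as before.
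\end{proof}

\section{The linear problem near the contact zone}

From now on \textbf H(1)--\textbf H(4) hold. We choose units such that $\rho=\eta=1$ in $O\cap\Omega$, and put
\[
\theta=1/(\zeta+2)\in(0,1/2].
\]
Note that $\nu=-e_d$ on $\Gamma_3$. For $F\in L^2(\Sigma)^d$ define $\mathcal KF=\dot U|_\Sigma$, where
\[
\langle\ddot U+A\dot U+GU,\phi\rangle=\int_{\Gamma_3}F\cdot\phi\quad\forall\phi\in V,\qquad U(0)=\dot U(0)=0 .
\]
Functions on $\Sigma$ are extended by zero, and $*$ is convolution in $(x,t)$. The symbol of a kernel $k$ is $\hat k(\lambda,\xi)=\iint e^{-\lambda t-i\xi\cdot x}k\,dx\,dt$. Let $S=\{|\arg\lambda|\le3\pi/4\}\cup\{0\}$ and $\Lambda=(|\lambda|+|\xi|^2)^{1/2}$.

We begin with the half-space, using the constant tensors of \textbf H(4). Let $\varepsilon_\xi$ be the strain with $\nabla_x$ replaced by $i\xi$. For $\lambda\in S$, $\Lambda>0$ and small $\alpha\in\mathbb C$, define the matrix $P(\lambda,\xi,\alpha;y)$ by requiring that, for every $c\in\mathbb C^d$, the function $\phi=Pc\in H^1(0,\infty)^d$ solves
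\[
\int_0^\infty\Big(\lambda\phi\cdot\bar\psi+(\mathbb A+\alpha\mathbb G)\varepsilon_\xi(\phi):\overline{\varepsilon_\xi(\psi)}\Big)dy=c\cdot\bar\psi(0)\quad\forall\psi\in H^1(0,\infty)^d .
\]
By Korn's inequality in the half-space, this form multiplied by $e^{-i(\arg\lambda)/2}$ is uniformly coercive on the compact set $\{\Lambda=1,\ |\alpha|\le\alpha_0\}$ if $\alpha_0$ is small. The form is a polynomial in $(\lambda,\xi,\alpha)$, and it remains invertible after conjugation by $e^{\epsilon y}$ for small $\epsilon$. Hence $e^{\epsilon y}P$ is holomorphic, with values in $H^1$, near that compact set. Since $P(r^2\lambda,r\xi,\alpha;y)=r^{-1}P(\lambda,\xi,\alpha;ry)$, we obtain
\begin{equation}\label{P}
\|y^j\partial_\xi^\iota P\|_{H^1(0,\infty)}\le C\Lambda^{-j-|\iota|}\ \ (\Lambda\ge1),\qquad
|\partial_\xi^\iota\hat K|\le C\Lambda^{-1-|\iota|},
\end{equation}
where $\hat K(\lambda,\xi,\alpha)=P(\lambda,\xi,\alpha;0)$.

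Let $K$ be the kernel with symbol $\hat K(\lambda,\xi,0)$. Let $K^G$ be the kernel with symbol $\hat K(\lambda,\xi,1/\lambda)$, where $|\lambda|\ge\lambda_0$ and $\lambda_0$ is large. Both vanish for $t<0$. The symbol of $K$ is homogeneous and smooth away from the origin. Therefore $K$ is smooth away from $(0,0)$, and
\begin{equation}\label{hom}
K(rx,r^2t)=r^{-d}K(x,t),\qquad|K(x,t)|\le C(|x|+\sqrt t\,)^{-d}.
\end{equation}

To compute $\hat K$ for $\alpha=0$, put $a=(|\xi|^2+\theta\lambda)^{1/2}$ and $b=(|\xi|^2+\lambda)^{1/2}$. For $d=2$ and $\lambda\ne0$, the decaying solutions are $\gamma_1(i\xi,-a)e^{-ay}-\gamma_2(b,i\xi)e^{-by}$. Their traction at $y=0$ is
\[
\big(2i\xi a\gamma_1-(2\xi^2+\lambda)\gamma_2,\ -(2\xi^2+\lambda)\gamma_1-2i\xi b\gamma_2\big).
\]
Solving for $\gamma_1,\gamma_2$ gives $\hat K_{11}=1/N$ and $\hat K_{12}=-\hat K_{21}=-i\xi L$, where
\begin{equation}\label{N}
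N=\frac{(2|\xi|^2+\lambda)^2-4|\xi|^2ab}{\lambda b}=\frac\lambda b+\frac{4(1-\theta)|\xi|^2}{a+b},\qquad
L=\frac{(a-b)^2-\theta\lambda}{\lambda bN}.
\end{equation}
For $d=3$, the tangential component orthogonal to $\xi$ solves the heat equation. Rotation invariance then gives
\begin{equation}\label{K3}
\hat K_{jl}=\frac{\delta_{jl}}b+\Big(\frac1N-\frac1b\Big)\frac{\xi_j\xi_l}{|\xi|^2},\qquad\hat K_{j3}=-\hat K_{3j}=-i\xi_jL\qquad(j,l=1,2).
\end{equation}

\begin{lemma}\label{l:red}
We have $\mathcal KF=K^G*F+\mathcal RF$ on $\Sigma$. After the Laplace transform in time, $\mathcal R$ has an integral kernel $R(\lambda;x,x')$ which is holomorphic for $\operatorname{Re}\lambda\ge\lambda_0$, is smooth with fixed compact support in $(x,x')$, and has all its $(x,x')$-derivatives of order $O(|\lambda|^{-m})$ for every $m$. If $d=3$, then
\begin{equation}\label{E1}
|\mathcal KF-K*F|\le CE_1*|F|\quad\text{on }\Sigma,\qquad E_1(x,t)=|x|^{-3/2}t^{-1/4}\mathbf 1_{\{t>0\}}.
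\end{equation}
\end{lemma}
\begin{proof}
The Laplace transform of $\dot U$ is governed by the symmetric bilinear form $a_\lambda(v,\phi)=\langle\lambda v+Av+\lambda^{-1}Gv,\phi\rangle$. Its inverse $a_\lambda^{-1}:V^*\to V$ is uniformly bounded for $\operatorname{Re}\lambda\ge\lambda_0$.

Choose a flat neighbourhood $\Gamma'\Subset O$ of $\overline{\Gamma_3}$ and $\chi\in C_c^\infty(O)$ equal to one near $\overline{\Gamma'}$. Let $\mathcal P_\lambda(x,y)$ be the inverse Fourier transform of $P(\lambda,\xi,1/\lambda;y)$. For a traction $F\in L^2(\Gamma')^d$, let $W_F=\mathcal P_\lambda*_xF$ be the half-space solution, and put
\[
r_F(\phi)=a_\lambda(\chi W_F,\phi)-\int F\cdot\phi=a_\lambda(\chi W_F,\phi)-a_\lambda(W_F,\chi\phi).
\]
Only terms containing $\nabla\chi$ survive. Thus $|r_F(\phi)|\le C\|W_F\|_{H^1(\Omega')}\|\phi\|_{H^1(\Omega')}$, where $\Omega'=\Omega\cap\{\nabla\chi\ne0\}$. The solution in $\Omega$ is $\chi W_F-a_\lambda^{-1}r_F$. For a second traction $F'$, symmetry gives
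\[
\int F'\cdot a_\lambda^{-1}r_F=r_F(\chi W_{F'})-r_{F'}(a_\lambda^{-1}r_F).
\]
The right side is a uniformly bounded bilinear form of $W_F,W_{F'}\in H^1(\Omega')^d$.

By \eqref{P} and Plancherel's theorem, $y^jx^\iota\partial_x^{\iota'}\mathcal P_\lambda$ has $H^1$ norm $O(|\lambda|^{-m})$ when $j+|\iota|$ is large in terms of $m$ and $\iota'$. Since $\Omega'$ has positive distance from $\Gamma'$, the map $x'\mapsto\mathcal P_\lambda(\cdot-x',\cdot)\in H^1(\Omega')$ is smooth on $\Gamma'$, with all derivatives of order $O(|\lambda|^{-m})$. This gives $R$, after multiplication by cutoffs in $x$ and $x'$ which equal one on $\Gamma_3$.

Let $d=3$. By \eqref{P} and Cauchy's estimate in $\alpha$, the symbol $D$ of $K^G-K$ satisfies $|\partial_\xi^\iota D|\le C|\lambda|^{-1}|\xi|^{-1-|\iota|}$ for $\lambda\in S$, $|\lambda|\ge\lambda_0$. A dyadic decomposition in $\xi\in\mathbb R^2$ bounds its inverse Fourier transform by $C|\lambda|^{-1}|x|^{-1}$. Laplace inversion along the boundary of $S\cap\{|\lambda|\ge\lambda_0\}$ then gives $|K^G-K|\le C|x|^{-1}(1+|\log t|)$ for $0<t<T$. The space-time kernel of $\mathcal R$ is bounded for $t<T$, and \eqref{E1} follows.
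\end{proof}

\section{Uniqueness and stability in two dimensions}

Let $d=2$, $k=K_{11}$, $Q=\mathbb R\times(0,T)$ and $s=x^2/(4t)$. We first prove the maximum principle.

\begin{lemma}\label{l:max}
Let $h\in L^2(Q)$ and $\Phi=k*h$. If $h\le0$ a.e. on $Q\cap\{\Phi>0\}$, then $\Phi\le0$ a.e. in $Q$. Moreover, $k(x,t)>0$ for all $t>0$.
\end{lemma}
\begin{proof}
For $t>0$, let $h_c=(2\pi t)^{-1}e^{-cs}$. Its Fourier transform in $x$ is $\tilde h_c=(\pi ct)^{-1/2}e^{-\xi^2t/c}$, and its symbol is $(\xi^2+c\lambda)^{-1/2}$. Hence \eqref{N} reads $N=\lambda\hat h_1+2\xi^2\int_\theta^1\hat h_c\,dc$. For $t>0$ define
\[
J=-\partial_th_1+2\int_\theta^1\partial_x^2h_c\,dc=\frac1{2\pi t^2}\Big[(1-s)e^{-s}-\int_\theta^1c(1-2cs)e^{-cs}dc\Big].
\]
The function $\Pi(s)=(2s^2+3s+3)e^{-s}$ has derivative $s(1-2s)e^{-s}$. Therefore
\[
J=\frac{\Pi(\theta s)-(s^3+s^2+3s+3)e^{-s}}{2\pi t^2s^2}.
\]
Since $\Pi$ first increases and then decreases, and $\theta\le1/2$, we have $\Pi(\theta s)\ge\min\{3,\Pi(s/2)\}$. For $s=2r>0$, the exponential series gives
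\begin{align*}
3e^s-(s^3+s^2+3s+3)&>\tfrac18s^2(s-2)^2\ge0,\\
(2r^2+3r+3)e^r-(8r^3+4r^2+6r+3)&>r^2\big(\tfrac52-4r+\tfrac{13}8r^2\big)>0 .
\end{align*}
Thus $J>0$ for $x\ne0$. Also $J$ is even in $x$, and $J\le Ct^{-2}e^{-\theta s/2}$.

Put $J_\epsilon=J\mathbf 1_{\{t>\epsilon\}}$ and $\mathcal N_\epsilon\Phi=\|J_\epsilon\|_{L^1}\Phi-J_\epsilon*\Phi$. Integration by parts in $t$ shows that the symbol of $\mathcal N_\epsilon$ is
\[
N_\epsilon=\iint(1-e^{-\lambda t}\cos\xi x)J_\epsilon
=\frac{1-e^{-(\lambda+\xi^2)\epsilon}}{\sqrt{\pi\epsilon}}+\int_\epsilon^\infty e^{-\lambda t}\Big(\lambda\tilde h_1+2\xi^2\int_\theta^1\tilde h_c\,dc\Big)dt .
\]
For $\operatorname{Re}\lambda=1$, the first expression gives $|N_\epsilon|\le C\int_0^\infty\min\{1,\Lambda^2t\}t^{-3/2}dt\le C\Lambda$, and the second gives $N_\epsilon\to N$. So $N_\epsilon/N\to1$ boundedly, and $\mathcal N_\epsilon\Phi\to h$ in $L^2(Q)$. Since $J_\epsilon*\Phi\le J_\epsilon*\Phi^+$, Young's inequality yields
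\[
\int_Qe^{-2t}\Phi^+\mathcal N_\epsilon\Phi\ge\big(\|J_\epsilon\|_{L^1}-\|e^{-t}J_\epsilon\|_{L^1}\big)\|e^{-t}\Phi^+\|_{L^2(Q)}^2 .
\]
The factor in parentheses is $N_\epsilon(1,0)$, which tends to $1$. The left side tends to $\int_Qe^{-2t}\Phi^+h\le0$. Hence $\Phi^+=0$ in $Q$.

Taking arbitrary $h\le0$, we find $k\ge0$. Next, $\mathcal N_\epsilon k$ tends to the Dirac mass in distributions. It converges locally uniformly in $\{t>0\}$, by Taylor's formula and the evenness of $J$, so its limit there is zero. If $k(x_0,t_0)=0$ with $t_0>0$, it follows that $(J*k)(x_0,t_0)=0$. Then $k=0$ for $t<t_0$, and $k\equiv0$ by \eqref{hom}. This is impossible.
\end{proof}

\begin{lemma}\label{l:dom}
There is a constant $C$ such that $|K_{12}|\le Ck$.
\end{lemma}
\begin{proof}
By \eqref{hom}, continuity and $k>0$, it suffices to consider large $s$. For $c\in\mathbb C\setminus[\theta,\infty)$ put
\[
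\mathsf a=\sqrt{\theta-c},\quad\mathsf b=\sqrt{1-c},\quad\mathsf r=(1-2c)^2+4c\,\mathsf{ab},\quad
\Psi_1=\frac{\mathsf b}{\mathsf r},\quad\Psi_2=\frac{1-2c-2\mathsf{ab}}{\mathsf r}.
\]
For $\lambda>0$, \eqref{N} gives $\hat k=\lambda^{-1/2}\Psi_1(-\xi^2/\lambda)$ and $\hat K_{12}=-i\xi\lambda^{-1}\Psi_2(-\xi^2/\lambda)$. We have
\[
(1+\mathsf a/\mathsf b)\,\mathsf r=1+\mathsf a/\mathsf b-4(1-\theta)c .
\]
The right side is positive for real $c<\theta$. For nonreal $c$, its imaginary part has the sign of $-\operatorname{Im}c$, because $(\mathsf a/\mathsf b)^2=1-(1-\theta)/(1-c)$ and $\operatorname{Re}(\mathsf a/\mathsf b)>0$. Hence $\Psi_1$ and $\Psi_2$ are holomorphic. At infinity they are $O(|c|^{-1/2})$ and $O(|c|^{-1})$, respectively. Near $\theta$ both are $O(|c-\theta|^{-1/2})$.

Let $\mathcal C$ be the positively oriented boundary of the complement of $[\theta,\frac34]\cup\{|\arg(c-\frac34)|\le\pi/4\}$. Cauchy's formula gives $\Psi_j(-X)=\frac1{2\pi i}\int_{\mathcal C}\Psi_j(c)(c+X)^{-1}dc$ for $X\ge0$. The symbols $\sqrt\lambda/(\xi^2+c\lambda)$ and $-i\xi/(\xi^2+c\lambda)$ belong to the kernels $|x|e^{-cs}/(4\sqrt\pi t^{3/2})$ and $\sqrt c\,xe^{-cs}/(4\sqrt\pi t^{3/2})$. By Fubini's theorem,
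\[
k=\frac{|x|}{4\sqrt\pi t^{3/2}}\int_{\mathcal C}\Psi_1e^{-cs}\frac{dc}{2\pi i},\qquad
K_{12}=\frac{x}{4\sqrt\pi t^{3/2}}\int_{\mathcal C}\sqrt c\,\Psi_2e^{-cs}\frac{dc}{2\pi i}.
\]
For $s\ge1$, the two rays contribute $O(e^{-3s/4})$ to each integral. The two sides of $(\theta,\frac34)$ combine into the densities $\pi^{-1}\operatorname{Im}\Psi_j(c+i0)$, and
\[
\operatorname{Im}\Psi_1(c+i0)=\frac{4c(1-c)\sqrt{c-\theta}}{|\mathsf r|^2}>0,\qquad
\frac{\operatorname{Im}\Psi_2(c+i0)}{\operatorname{Im}\Psi_1(c+i0)}=\frac{1-2c}{2c\sqrt{1-c}} .
\]
This ratio is bounded on $(\theta,\frac34)$. The segment contributes at least $C^{-1}e^{-5s/8}$ to the first integral, and so it dominates the rays for large $s$. The claim follows.
\end{proof}

The next lemma is the $L^1$ estimate which replaces the energy method. Write $\|h\|_{r,\gamma}=\|e^{-\gamma t}h\|_{L^r(Q)}$.

\begin{lemma}\label{l:key}
There are constants $C,\gamma_0$ with the following property. Let $F=F^0-me_1$ with $F^0\in L^2(\Sigma)^2$ and $m\in L^2(\Sigma)$, and let $v=\mathcal KF$. If $mv_1\ge0$ a.e. on $\Sigma$, then
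\[
\|v\|_{5/4,\gamma}\le C\gamma^{-1/5}\|F^0\|_{1,\gamma}\qquad\text{for all }\gamma\ge\gamma_0 .
\]
\end{lemma}
\begin{proof}
Let $r=5/4$. By \eqref{hom},
\begin{equation}\label{knorm}
\|k\|_{1,\gamma}\le C\gamma^{-1/2},\qquad\|k\|_{r,\gamma}\le C\gamma^{-1/5}.
\end{equation}
In particular, $Y=\|k*F\|_{r,\gamma}$ is finite.

\emph{Step 1: the lower order terms.} The Marcinkiewicz theorem \cite[Chapter IV]{St} shows that $M(\omega,\xi)$ is an $L^r(\mathbb R^2)$ multiplier if $\omega^j\xi^l\partial_\omega^j\partial_\xi^lM$ is bounded for $j,l\in\{0,1\}$. Call $M(\lambda,\xi)$ admissible if it is holomorphic in $\lambda\in S$, $|\lambda|\ge\lambda_0$, and $|M|+|\xi\partial_\xi M|\le C$ there. By Cauchy's estimate on the line $\lambda=\gamma+i\omega$, an admissible symbol defines a causal operator which is bounded for $\|\cdot\|_{r,\gamma}$ and $\|\cdot\|_{2,\gamma}$, uniformly in $\gamma\ge2\lambda_0$.

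The symbol $N\hat K(\lambda,\xi,1/\lambda)$ is admissible, so $\|K^G*F\|_{r,\gamma}\le CY$. If we apply the multiplier $N$ to $R(\lambda;x,x')$ in both space variables, we get a Schwartz kernel which decays rapidly in $\lambda$. Hence $\mathcal RF=k*\mathcal R'(k*F)$, where $\mathcal R'$ is uniformly bounded in the same norms. Consequently
\begin{equation}\label{vY}
\|v\|_{r,\gamma}\le CY .
\end{equation}

By \eqref{N}, $\hat K_{11}(0,1,0)=1/(2-2\theta)$ and $\hat K_{12}(0,1,0)=i\theta/(2-2\theta)$ are nonzero. Put $c_j(\alpha)=\hat K_{1j}(0,1,\alpha)/\hat K_{1j}(0,1,0)$. By isotropy, $\hat K_{11}$ is even and $\hat K_{12}$ is odd in $\xi$ for every $\alpha$. Together with homogeneity, this shows that
\[
\hat K_{1j}(\lambda,\xi,\alpha)-c_j(\alpha)\hat K_{1j}(\lambda,\xi,0)
\]
vanishes both for $\lambda=0$ and for $\alpha=0$. It therefore equals $\alpha\lambda D_j(\lambda,\xi,\alpha)$, where $D_j$ is holomorphic and homogeneous of degree $-3$. In particular, $N^2D_j(\lambda,\xi,1/\lambda)$ is admissible. Moreover, the power series of $c_j$ shows that $c_j(1/\lambda)-1$ is the Laplace transform of a function which is bounded on $[0,T]$. Let $\Theta_j$ denote time convolution with this function. Taking $\alpha=1/\lambda$, we obtain on $\Sigma$
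\[
v_1=\sum_{j=1}^2(1+\Theta_j)(K_{1j}*F_j)+k*\varrho,\qquad\varrho\in L^2(Q),\quad\|\varrho\|_{r,\gamma}\le CY .
\]
Let $\mathcal Ih=\int_0^th$. By Lemma \ref{l:dom}, there is a constant $C_0$ such that
\begin{equation}\label{pt}
|v_1+k*m|\le k*h_0+C_0\mathcal I|k*m|\quad\text{on }\Sigma,\qquad h_0=C_0(1+\mathcal I)|F^0|+|\varrho| .
\end{equation}

\emph{Step 2: domination.} Suppose that $0\le h\in L^2(Q)$ and $|v_1+k*m|\le k*h$ on $\Sigma$. At points of $\Sigma$ where $k*(m-h)>0$ we have $v_1<0$, and hence $m\le0$. Outside $\Sigma$ we have $m=0$. Lemma \ref{l:max} thus gives $k*m\le k*h$. The same argument applies to $-m$, so $|k*m|\le k*h$ in $Q$.

In view of \eqref{pt}, any bound $|k*m|\le k*h$ with $0\le h\in L^2(Q)$ therefore implies $|k*m|\le k*(h_0+C_0\mathcal Ih)$. We start from $h=|m|$ and iterate. Since $(C_0\mathcal I)^j\to0$ on $L^2(Q)$, we get
\[
|k*m|\le\sum_{j\ge0}(C_0\mathcal I)^j(k*h_0).
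\]
The operator $\mathcal I$ has norm at most $1/\gamma$ in the weighted spaces. For $\gamma\ge2C_0$, \eqref{knorm} now gives
\[
Y\le\|k*F^0\|_{r,\gamma}+2\|k*h_0\|_{r,\gamma}\le C\gamma^{-1/5}\|F^0\|_{1,\gamma}+C\gamma^{-1/2}Y .
\]
For large $\gamma$ the last term is absorbed, and \eqref{vY} finishes the proof.
\end{proof}

\begin{theorem}\label{t:2d}
Let $d=2$ and assume \textbf H(1)--\textbf H(4). Then Problem \ref{p:w} has exactly one solution, and the whole family of discrete solutions converges to it in the sense of Theorem \ref{t:ex}. The solutions for two sets of data $(f^j,u_0^j,v_0^j,g^j)$, $j=1,2$, satisfy
\[
\|p_1-p_2\|_{L^1(\Sigma)}+\|w_1-w_2\|_{C([0,T];L^1(\Gamma_3))}+\|\dot u_1-\dot u_2\|_{L^{5/4}(\Sigma)}\le C\mathcal D,
\]
where $C$ does not depend on these data and
\[
\mathcal D=\|f^1-f^2\|_{L^2(0,T;V^*)}+\|u_0^1-u_0^2\|_V+\|v_0^1-v_0^2\|_H+\|g^1-g^2\|_{L^1(\Gamma_3)} .
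\]
\end{theorem}
\begin{proof}
Take any solutions for the two sets of data. Let $(u_3,q_3)$ be given by Lemma \ref{l:aux}(a) for the second set of data and the prescribed pressure $p_1$. Then $(q_1-q_3)\cdot(\dot u_1-\dot u_3)\ge0$. Testing the difference of the two equations with $\dot u_1-\dot u_3$ gives
\begin{equation}\label{mono}
\|\dot u_1-\dot u_3\|_{L^2(0,T;V)}\le C\mathcal D .
\end{equation}
Write $q_3=\mu p_1\kappa_3$ and $q_2=\mu p_2\kappa_2$ with $\kappa_j\in\Sgn(\dot u_{j\tau}-v^*)$. On $\Sigma$ we have $\dot u_3-\dot u_2=\mathcal K(F^0-me_1)$, where
\[
F^0=-(p_1-p_2)(\nu+\mu\kappa_3),\qquad me_1=\mu p_2(\kappa_3-\kappa_2).
\]
The monotonicity of $\Sgn$ gives the sign condition of Lemma \ref{l:key}. That lemma and \eqref{mono} yield
\[
\|e^{-\gamma t}(\dot u_1-\dot u_2)\|_{L^{5/4}(\Sigma)}\le C\mathcal D+C\gamma^{-1/5}\|p_1-p_2\|_{1,\gamma}.
\]
On the other hand, multiplying \eqref{play} by $e^{-\gamma t}$ and integrating over $\Sigma$, we get
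\[
\|p_1-p_2\|_{1,\gamma}\le C\mathcal D+C\|e^{-\gamma t}(\dot u_1-\dot u_2)\|_{L^{5/4}(\Sigma)} .
\]
The constants do not depend on $\gamma$, so one large $\gamma$ gives the asserted estimate. If $\mathcal D=0$, then $p_1=p_2$. The argument for \eqref{mono} then gives $u_1=u_2$, and \eqref{eq} gives $q_1=q_2$. Existence and convergence follow from Theorem \ref{t:ex}.
\end{proof}

\section{Non-uniqueness in three dimensions}

Let $d=3$, let $\mu$ and $\beta$ be positive constants, and let $v^*$, $f_2$, $u_0$ and $v_0$ vanish. Suppose that $\Gamma_3$ contains a disc centred at the origin.

We first construct a solution which sticks to the foundation and is everywhere on the verge of slipping. Let $0\le\bar p\in C_c^\infty(\mathbb R^2\times\mathbb R)$ vanish for $t\le0$ and for $x$ outside a compact subset of the open disc. Put
\[
\bar q=\mu\bar pe_1,\qquad\bar w=\beta^{-1}\int_0^t\bar p,\qquad\bar u=\chi(y)\big(\bar w\nu+y\,\mathbf b(x,t)\big),
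\]
where the cutoff $\chi$ equals one near $0$ and has small support. The condition $\bar\sigma\nu=-\bar p\nu-\bar q$ at $y=0$ is a linear ordinary differential equation for $\mathbf b$, with leading term $\operatorname{diag}(1,1,\zeta+2)\dot{\mathbf b}$ and smooth right side. We solve it with $\mathbf b(\cdot,0)=0$ and define
\begin{equation}\label{f0}
f_0=\rho\ddot{\bar u}-\Div\bar\sigma\in C^\infty(\overline\Omega\times[0,T])^3 .
\end{equation}
Then $(\bar u,\bar p,\bar q)$ solves Problem \ref{p:w} with $g=0$, and its gap $\bar z$ vanishes identically.

Now let $(u,p,q)$ be \emph{any} solution with the force \eqref{f0} and a constant initial gap $g\ge0$. Put $v=(\dot u-\dot{\bar u})|_\Sigma$ and write $q=\mu p\kappa$ with $\kappa\in\Sgn v_\tau$. Then
\begin{equation}\label{zdot}
\dot z=v_3+(p-\bar p)/\beta=(v_3-\bar p/\beta)\mathbf 1_{\{z>0\}},\qquad z(0)=g .
\end{equation}
Define a bounded vector field $\mathbf a$, whose first component is nonnegative, by
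\[
\mathbf a=\nu+\mu e_1\ \text{ on }\{z>0\},\qquad\mathbf a=\mu(e_1-\kappa)\ \text{ on }\{z=0\}.
\]

\begin{lemma}\label{l:rep}
We have $|v-K*(\bar p\mathbf a)|\le CE_1*\bar p$ on $\Sigma$, where $C$ does not depend on $\bar p$, $g$ or the solution.
\end{lemma}
\begin{proof}
We have $v=\mathcal KF$ with $F=(\bar p-p)\nu+\bar q-q$. On $\{z>0\}$, $F=\bar p\mathbf a$. On $\{z=0\}$, \eqref{zdot} gives $F-\bar p\mathbf a=\beta v_3(\nu+\mu\kappa)$. Thus $|F-\bar p\mathbf a|\le C|v|$.

Let $E_0=|x|^{-7/4}t^{-5/8}\mathbf 1_{\{t>0\}}$. By \eqref{hom} and \eqref{E1}, $|\mathcal KF'|\le CE_0*|F'|$ for every $F'$. Hence $|v|\le CE_0*(\bar p+|v|)$. The $j$-th iterate of the kernel $E_0$ on $\Sigma$ is at most $C^j|x|^{-7/4}t^{3j/8-1}/\Gamma(3j/8)$, so iteration gives $|v|\le CE_0*\bar p$. Since $E_0*E_0=CE_1$, we get $|\mathcal K(F-\bar p\mathbf a)|\le CE_1*\bar p$. It remains to apply \eqref{E1} to $\bar p\mathbf a$.
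\end{proof}

We shall build $\bar p$ from bumps of two main kinds. A bump placed where $z>0$ creates an impulse. A bump placed where $z=0$ amplifies an earlier impulse, as the next lemma shows.

The kernels $K_{21},K_{22},K_{23}$ are nonzero by \eqref{K3}. For $K_{21}$ this follows from
\[
N-b=|\xi|^2\Big(\frac{4(1-\theta)}{a+b}-\frac1b\Big)\not\equiv0 .
\]
Their parities in $(x_1,x_2)$ are (odd, odd), (even, even) and (even, odd). Fix $0\le\varphi\in C_c^\infty(\mathbb R^2\times(0,\infty))$, even in $x_1$ and in $x_2$, such that $\int\varphi=1$ and $\int\varphi K_{2l}^2>0$ for $l=1,2,3$. The three kernels are then orthogonal in $L^2(\varphi\,dx\,dt)$.

Fix smooth $\mathbb Z^2$-periodic functions $\psi,\psi_1:\mathbb R^2\to[0,1]$ such that $\psi\not\equiv0$, $\psi_1=1$ on $\supp\psi$, and $\psi_1=0$ within distance $1/4$ of $\mathbb Z^2$. For a large power of two $B$, put
\[
\varphi_j(x,t)=\varphi(x,t)\psi(B^jx),\qquad j\ge1 .
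\]
As $B\to\infty$, $\psi(B^jx)$ converges weakly to its mean value, uniformly in $j\ge1$. So there is $c_0>0$ such that, for all large $B$,
\begin{equation}\label{gram}
\int\varphi_j\,|(K\mathbf I)_2|^2\ge c_0^2|\mathbf I|^2\qquad\forall\,\mathbf I\in\mathbb R^3,\ j\ge1 .
\end{equation}

\begin{lemma}\label{l:amp}
There is $c_1\in(0,1)$, independent of $B$ and $j\ge1$, with the following property. Let $m>0$ and $|\mathbf I|\ge\mu m$. Suppose that vector fields $Y$ and $\kappa\in\Sgn Y_\tau$ satisfy
\[
\big|Y-K\mathbf I-K*\big(\mu m\varphi_j(e_1-\kappa)\big)\big|\le c_0\mu m/2\quad\text{a.e. on }\{\varphi_j>0\}.
\]
Then $\int\varphi_j(1-\kappa\cdot e_1)\ge c_1$.
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ be the norm of $L^2(\varphi_j\,dx\,dt)$ and $X=\|\kappa-e_1\|$. The kernel $K$ is locally integrable and is bounded on $\supp\varphi$. Hence $|Y|\le C|\mathbf I|$ on $\{\varphi_j>0\}$. Since $Y_2=|Y_\tau|\,\kappa\cdot e_2$, we get $\|Y_2\|\le C|\mathbf I|X$. By Young's inequality, the convolution term also has norm at most $C|\mathbf I|X$. Thus \eqref{gram} gives $c_0|\mathbf I|\le C|\mathbf I|X+c_0|\mathbf I|/2$, which bounds $X$ from below. Finally, $1-\kappa\cdot e_1\ge|\kappa-e_1|^2/2$, because $|\kappa|\le1$.
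\end{proof}

We now define $\bar p$. Fix $0\le\varphi_0\in C_c^\infty(\{|x|<1/4\}\times(0,1))$ with $\int\varphi_0=1$, and put $C_1=1+\beta^{-1}\max\varphi_0$. Take $B$ so large that \eqref{gram} holds and that the supports of $\varphi_j(x/B^j,t/B^{2j})$, $j=0,1,\dots$, follow one another in time without overlap. One further condition on $B$, depending only on quantities already fixed, appears in Step 3 below.

Let $\mathcal L(x,t)=\int_0^tK(x,t')\,dt'$. By \eqref{K3}, $(K_{31},K_{32})$ is a nonzero radial vector field. By \eqref{hom}, there are $\mathbf d\in\{e_1,-e_1\}$ and $t_*>0$ such that
\begin{equation}\label{L}
c_2:=\mathcal L_{31}(\mathbf d,t_*)>0,\qquad\mathcal L_{32}(\mathbf d,t_*)=0 .
\end{equation}
For $n\ge1$ put
\begin{gather*}
r_n=2^{-n},\quad x^n=r_n\mathbf d,\quad t_n=t_*r_n^2/3,\quad D_n=x^n+[-4r_n^2,4r_n^2]^2,\\
M_n=B^{2n^2},\quad\ell_n=M_n^{-10},\quad\Delta_n=nM_n^{-15},\quad t_n^\pm=t_n\pm2\Delta_n .
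\end{gather*}
The $n$-th stage takes place in $D_n\times[t_n^-,t_n^+]$, so stages with larger $n$ occur earlier. Define the amplitudes by $Z_0=1$ and
\begin{equation}\label{Z}
I_n=(1+c_1)^{n^2}r_n^4Z_n,\qquad C_1Z_{n-1}=\frac{c_2\mu I_n}{2r_n}.
\end{equation}
Then $Z_n/Z_{n-1}\to0$, $I_{n+1}/I_n\to0$, and $Z_n\le Ce^{-n^3/C}$.

Within one stage we drop the index $n$ from $r,M,\ell,\Delta,Z$. Put $L_j=B^j\ell$, $m_0=Z\ell^2$, and $m_j=(1+c_1)^{j-1}m_0$ for $j\ge1$. A \emph{cluster} is a translate of
\[
\Xi(x,t)=\sum_{j=0}^{n^2}m_jL_j^{-4}\varphi_j(x/L_j,t/L_j^2),
\]
and its $j$-th term is its bump of \emph{level} $j$. Let $\iota:\mathbb Z^2\to\{0,\dots,M^2-1\}$ enumerate the residue classes modulo $M\mathbb Z^2$. Fix $0\le\chi_1\in C_c^\infty((-2,2)^3)$ equal to one on $[-1,1]^3$. Set
\begin{align*}
p_n'(x,t)&=\sum_{i\in\{1,\dots,r^2/\ell\}^2}\Xi\big(x-x^n-\ell i,\ t-t_n-M^2\ell^2\iota(i)\big),\\
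p_n''(x,t)&=ZM^{15}\,\psi_1\Big(\frac{x-x^n}\ell\Big)\chi_1\Big(\frac{x-x^n}{2r^2},\frac{t-t_n}\Delta\Big),\qquad
\bar p=\sum_{n\ge n_0}(p_n'+p_n'').
\end{align*}
The term $p_n''$ serves to close the gap under the bumps of positive level.

In the metric $|x|+|t|^{1/2}$, a cluster has diameter at most $C\ell\sqrt M$, while the origins of distinct clusters are at least $M\ell$ apart. Hence, for large $n$, the clusters are disjoint and lie in $(x^n+[-2r^2,2r^2]^2)\times[t_n,t_n+M^{-16}]$. Moreover,
\begin{equation}\label{mass}
p_n'\le CZM^{20},\qquad\int p_n'\le CI_n,\qquad\int p_n''\le Cnr^4Z=o(I_n).
\end{equation}
The derivatives of order $l$ of $p_n'+p_n''$ are bounded by $C_lZ_n\ell_n^{-2-2l}$. Since $\log(1/\ell_n)=O(n^2)$ and $Z_n\le Ce^{-n^3/C}$, the function $\bar p$ is $C^\infty$.

Consider the property
\begin{equation}\label{Pn}
z(\cdot,t_n^-)\ge C_1Z_n\quad\text{a.e. in }D_n .\tag{$\mathrm P_n$}
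\end{equation}

\begin{lemma}\label{l:ind}
There are $C_2$ and $n_0$ such that every solution with the force \eqref{f0} and constant $g\ge0$ has the following properties.

(a) For $n\ge n_0$, $\int_0^{t_n^-}|v|\,dt\le C_2Z_n$ a.e. in $D_n$.

(b) If $n>n_0$, $g\le(C_1+C_2)Z_n$ and $(\mathrm P_n)$ holds, then $(\mathrm P_{n-1})$ holds.
\end{lemma}
\begin{proof}
All constants, and all $o(\cdot)$ terms as $n\to\infty$, are uniform with respect to $n_0$, the admissible $g$ and the solution.

\emph{Step 1: upper bounds.} By \eqref{Z} and \eqref{mass}, the stages before the $n$-th have total mass at most $CI_{n+1}\le CrZ$. Their spatial distance from $D_n$ is at least $r/4$. For $|x|\ge r/4$ we have $\int_0^{t_n}(|K|+E_1)\,dt\le C/r$, so Lemma \ref{l:rep} gives (a).

Now consider $D_n\times[t_n^-,t_n^+]$. There the earlier stages contribute at most $CZr^{-2}$ to $(|K|+E_1)*\bar p$. The spatial integrals of $|K|$ and $E_1$ over a bounded set are at most $Ct^{-1/2}$ and $Ct^{-1/4}$. The heights and durations of $p_n'$ and $p_n''$ therefore give
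\[
(|K|+E_1)*p_n''\le C\sqrt n\,ZM^{15/2},\qquad E_1*p_n'\le CZM^8,\qquad|K|*p_n'\le CZM^{12}.
\]
Hence, on this set,
\begin{equation}\label{up}
|v-K*(p_n'\mathbf a)|\le CZM^8,\qquad|v|\le CZM^{12},\qquad\int_{t_n^-}^{t_n^+}|v|\,dt=o(Z).
\end{equation}

\emph{Step 2: the contact set.} Assume the hypotheses of (b). A point $x$ under a bump of level $0$ lies under no other bump, and $p_n''(x,\cdot)=0$. So $\beta^{-1}\int\bar p(x,t)\,dt\le(C_1-1)Z$. By \eqref{Pn}, \eqref{zdot} and \eqref{up}, $z>0$ on every bump of level $0$.

At a point $x$ under a bump of positive level, $\bar p\ge ZM^{15}$ for $|t-t_n|\le\Delta$. By \eqref{zdot}, (a) and \eqref{up}, we have $z(x,t_n-\Delta)\le CZ$. During the interval $|t-t_n|\le\Delta$ we also have $\dot z\le-ZM^{15}/(2\beta)$ whenever $z>0$. Since $M^{15}\Delta=n$, it follows for large $n$ that $z(x,\cdot)=0$ on $[t_n,t_n+\Delta]$. Thus $z=0$ on every bump of positive level.

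\emph{Step 3: amplification.} Fix a cluster and use its origin as the origin of $(x,t)$. Let $\mathbf I_j\in\mathbb R^3$ be the integral of $\mathbf a$ against its bumps of levels $0,\dots,j-1$. We claim that
\begin{equation}\label{grow}
\mathbf I_j\cdot e_1\ge\mu m_j\qquad(1\le j\le n^2+1).
\end{equation}
For $j=1$ this follows from Step 2. Assume it for some $j\le n^2$, and put $Y(x,t)=L_j^3v(L_jx,L_j^2t)$. On $\{\varphi_j>0\}$, we decompose $Y$ according to \eqref{up} and \eqref{hom}.
\begin{itemize}
\item The higher levels of the cluster occur later and contribute nothing.
\item By Step 2, level $j$ contributes $K*(\mu m_j\varphi_j(e_1-\kappa))$, with $\kappa$ rescaled.
\item The lower levels have mass at most $2m_j/c_1$. After rescaling, they lie within $C/B$ of the origin. Since $K$ is Lipschitz near $\supp\varphi$, they contribute $K\mathbf I_j$ up to an error $C'm_j/(c_1B)$. Here $C'$ depends only on $K$, $\varphi$ and $\mu$. We require $C'/(c_1B)\le c_0\mu/4$.
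\item The origins of the clusters in one residue class lie on a spatial lattice of step $M\ell$. If this class is shifted in time by $lM^2\ell^2$, the sum of the inverse cubes of their nonzero distances from our origin is at most $C(M\ell)^{-3}(1+|l|)^{-1/2}$. Summing over $|l|<M^2$, and using $L_j\le\ell\sqrt M$, we see that the other clusters contribute at most
\[
CL_j^3m_{n^2}M^{-2}\ell^{-3}=CM^{-1/2}m_{n^2}(L_j/L_{n^2})^3\le CM^{-1/2}m_j .
\]
The last inequality holds because $m_jL_j^{-3}$ decreases with $j$.
\item The error in \eqref{up} contributes at most $CZM^8\ell^3M^{3/2}=CM^{-1/2}m_0$.
\end{itemize}
For large $n$, Lemma \ref{l:amp} therefore applies with $m=m_j$ and $\mathbf I=\mathbf I_j$. It gives
\[
\mathbf I_{j+1}\cdot e_1=\mathbf I_j\cdot e_1+\mu m_j\int\varphi_j(1-\kappa\cdot e_1)\ge\mu(1+c_1)m_j ,
\]
which proves \eqref{grow}.

\emph{Step 4: transfer to the next stage.} Let $\mathbf J=\int(p_n'+p_n'')\mathbf a$. There are $r^4/\ell^2$ clusters and $\mathbf a\cdot e_1\ge0$, so \eqref{grow} gives $J_1\ge\mu I_n$. The field $\mathbf a$ is tangential on the bumps of positive level. The bumps of level $0$ have total mass $r^4Z$, and hence $J_3=o(I_n)$ by \eqref{mass}.

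Let $x\in D_{n-1}$. For $(x',t')$ in the $n$-th stage,
\[
\int_0^{t_{n-1}^-}K(x-x',t-t')\,dt=\frac1r\mathcal L\Big(\frac{x-x'}r,\frac{t_{n-1}^--t'}{r^2}\Big)=\frac1r\big(\mathcal L(\mathbf d,t_*)+o(1)\big).
\]
We integrate the estimate of Lemma \ref{l:rep} over $(0,t_{n-1}^-)$. The earlier stages contribute $O(I_{n+1}/r)$, and the term with $E_1$ contributes $O(I_n)$. Both are $o(I_n/r)$. Since $\bar p(x,t)=0$ for $t\le t_{n-1}^-$, \eqref{zdot} and \eqref{L} give
\[
z(x,t_{n-1}^-)\ge\int_0^{t_{n-1}^-}v_3\,dt=\frac{c_2J_1+o(I_n)}r\ge\frac{c_2\mu I_n}{2r}=C_1Z_{n-1}
\]
for large $n$. This is $(\mathrm P_{n-1})$.
\end{proof}

\begin{theorem}\label{t:3d}
Let $d=3$, assume \textbf H(1) and \textbf H(4), and let $\Gamma_3$ contain a disc. Let $\mu$ and $\beta$ be any positive constants, and let $g$, $v^*$, $f_2$, $u_0$ and $v_0$ vanish. Then there is $f_0\in C^\infty(\overline\Omega\times[0,T])^3$ for which Problem \ref{p:w} has two solutions whose displacements differ on every interval $(0,T')$, $0<T'\le T$. One of them is smooth and never leaves the foundation.
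\end{theorem}
\begin{proof}
Take $f_0$ from \eqref{f0}, with $n_0$ so large that Lemma \ref{l:ind} holds and $Z_n$ decreases for $n\ge n_0$. The first solution is $(\bar u,\bar p,\bar q)$.

For $l\ge n_0$, Theorem \ref{t:ex} provides a solution with the constant initial gap $g_l=(C_1+C_2)Z_l$. Since $\bar p=0$ on $D_l\times(0,t_l^-)$, \eqref{zdot} and Lemma \ref{l:ind}(a) show that this solution satisfies $(\mathrm P_l)$. By Lemma \ref{l:ind}(b), it satisfies $(\mathrm P_n)$ for $n_0\le n\le l$.

Let $l\to\infty$. Then $g_l\to0$, and Lemma \ref{l:aux}(b) yields a solution with $g=0$ which satisfies $(\mathrm P_n)$ for all $n\ge n_0$. Its gap is positive on $D_n$ at the times $t_n^-\to0$, whereas $\bar z\equiv0$. By \eqref{play}, the two displacements cannot agree on any interval $(0,T')$.
\end{proof}

\begin{remark}
(a) The foundation need not be at rest. Let $v^*$ be a constant tangent vector, and let $\chi\in C_c^\infty(O)$ equal one near $\overline{\Gamma_3}$. Adding $t\chi v^*$ to both solutions gives an example for this $v^*$, with smooth $v_0$, $f_0$ and $f_2$.

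(b) Theorems \ref{t:2d} and \ref{t:3d} use \textbf H(4) and the simplified wear law of \cite{CHX}. We make no claim about curved contact zones, anisotropic viscosity near $\Gamma_3$, or wear rates which vanish at zero slip.
\end{remark}

\end{document}
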